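# The Exact Utility Cost of Inducing Uncertainty for Test-Time Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much utility must a classifier give up to become uncertain on a few protected inputs? Ashiq et al. (2025) train with weight $\theta$ on a uniformity loss and bound the resulting change in retain loss by $\mathcal O(\lambda C^2\theta+C^2\theta^2)$, where $C$ bounds the weights. They need Lipschitz Hessians and a regularization coefficient $\lambda$ large enough to make the objective strongly convex. We remove both requirements and compute the worst case. For every $\lambda\ge0$ and $\theta\in(0,1)$, it lies between a closed-form quantity $\Gamma$ and $2\Gamma$. It equals $\Gamma$ outside one explicit window of $\lambda$, and in particular for every $\lambda$ allowed by the earlier theorem. The earlier rate turns out to hold if and only if $\lambda$ exceeds the smoothness constant of the retain loss. We also treat weakly regularized homogeneous networks, including deep ReLU networks. There we find the sharp threshold on $\theta$ for uniform predictions and the exact leading term of the retain loss.

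## 1 Introduction

A confident prediction on a corrupted record can harm the person whom the record describes. If the model's weights are public, filtering its outputs does not help, so the weights must change. Ashiq et al. (2025) call this problem *test-time privacy*. Their *Pareto learner* minimizes a weighted sum of two losses. One pushes predictions on the protected instances toward the uniform distribution, and the other fits the remaining data.

Their main result, Theorem 4.5, bounds the effect of this procedure on the retain loss. It applies only when regularization dominates the curvature of the losses, although the finetuning algorithm is run with $\lambda\approx0$. Its tightness is supported by the endpoint $\theta=0$ and one experiment, and sharper bounds are left to future work. This raises the question:

> *What is the true utility cost of test-time privacy, at every level of regularization?*

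We provide:

- The exact worst-case change in retain loss over the whole earlier range of $\lambda$, with no assumption on Hessians (Thm. 4.3).
- The exact worst case under weak regularization, where the objective can be nonconvex, and a factor-two characterization for all remaining $\lambda$ (Thm. 4.3).
- A necessary and sufficient condition for the earlier rate (Cor. 4.4).
- For homogeneous networks with the cross-entropy and KL losses, the limiting privacy-utility tradeoff on each dataset, without smoothness assumptions (Thm. 4.6 and Cor. 4.7).

## 2 Related Work

**Test-Time Privacy:** The closest work is Ashiq et al. (2025), whose objective we keep. We know of no later improvement of their bound. Training toward uniform outputs also appears as a confidence penalty (Pereyra et al., 2017) and in outlier exposure (Hendrycks et al., 2019).

**Unlearning:** Chen et al. (2026) identify when a local unlearning step must damage retained data. Cheng et al. (2026) prove retain-forget limits for algorithms that approximate retraining from partial information. These results concern different quantities from the one studied here.

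**Exact Worst-Case Analysis:** We follow the performance estimation approach of Drori and Teboulle (2014) and use the two-point inequality of Taylor et al. (2017). Drori and Shamir (2020) combine that inequality with a lower bound on the function, as we do in Lemma A.2. Kuwaranancharoen and Sundaram (2023) and Zamani et al. (2024) describe where the minimizer of a sum of convex functions can lie. We instead bound the *value* of one summand, and both summands may be nonconvex.

**Weak Regularization:** Weakly regularized classifiers maximize the margin (Rosset et al., 2004; Wei et al., 2019). Thm. 4.6 adapts their rescaling argument. Schliserman et al. (2026) use a similar variational limit for continual learning, and Lyu and Li (2020) use radial derivatives to obtain loss rates. Keeping chosen points near the decision boundary of a large-margin classifier goes back to Weston et al. (2006). Our additions are the penalty that counts tied logits, the threshold it produces, and the resulting retain loss.

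## 3 Approaches and Algorithms

**Notation:** A dataset $\mathcal D$ with label set $\mathcal Y$ is split into a forget set $\mathcal D_f$ and a retain set $\mathcal D_r$, both nonempty. Weights $w$ lie in a Euclidean space $\mathcal W$ with norm $\|\cdot\|$. The classifier is $f_w$, and $U$ is the uniform distribution on $\mathcal Y$. We write $A(w)=\mathcal L_{\mathcal A}(w,\mathcal D_r)$ for the retain loss and $K(w)=\mathcal L_{\mathcal K}(w,\mathcal D_f)$ for the uniformity loss.

### 3.1 The Pareto Learner

For $\theta\in[0,1)$ and $\lambda\ge0$, the Pareto learner returns a minimizer $w_\theta$ of

$$J_\theta(w)=\theta K(w)+(1-\theta)A(w)+\tfrac\lambda2\|w\|^2 .$$

Its retain loss is $\alpha(\theta)=A(w_\theta)$. The reference value is $\alpha^*=\alpha(0)$.

### 3.2 The Known Guarantee

Let $a=P_{\mathcal A}$ and $b=P_{\mathcal K}$ be Lipschitz constants of $\nabla A$ and $\nabla K$, and put $P=(1-\theta)a+\theta b$. Let $F$ be the same combination of Lipschitz constants of the Hessians. For $\lambda$ exceeding $P$ by an amount that depends on $\theta CF$, Ashiq et al. (2025) give

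$$|\alpha^*-\alpha(\theta)|\le\lambda C\Delta_0+\tfrac a2\Delta_0^2,\tag{1}$$

where

$$\Delta_0=\frac{\lambda-P-\sqrt{(\lambda-P)^2-4\theta CF(\lambda+2b)}}{2F}\ \ge\ \frac{\theta C(\lambda+2b)}{\lambda-P}.$$

They summarize this as $\mathcal O(\lambda C^2\theta+C^2\theta^2)$. Their printed coefficient of $\Delta_0^2$ is $b/2$. We read it as $a/2$, which is what the descent lemma for $A$ gives.

## 4 Theoretical Analysis

We first compute the worst case over smooth losses. We then turn to neural networks and the specific losses used in practice.

### 4.1 Smooth Losses

Fix $a,b,C>0$, $R\in[0,C]$, $\lambda\ge0$ and $\theta\in(0,1)$.

**Assumption 4.1.** The gradients of $A$ and $K$ are Lipschitz on $\mathcal W$ with constants $a$ and $b$. Moreover $K\ge0$, and $K(u)=0$ for some $u$ with $\|u\|\le R$.

**Assumption 4.2.** The points $w_0$ and $w_\theta$ minimize $J_0$ and $J_\theta$ over $\{\|w\|\le C\}$, and $\nabla J_0(w_0)=\nabla J_\theta(w_\theta)=0$.

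**Discussion:** The point $u$ is the uniform learner of Ashiq et al. Their proof uses it with $R=C$, together with the same first-order conditions. If zero weights give zero logits, one can take $R=0$.

Let $\mathsf{Gap}$ be the supremum of $|\alpha^*-\alpha(\theta)|$ over all dimensions, losses and minimizers that satisfy both assumptions. Define

$$\Lambda=\frac{\lambda+\theta b}{1-\theta},\qquad N=\Lambda+a,\qquad \tau=\frac{\theta\,(\lambda C+b(C+R))}{1-\theta},$$

$$\bar\Gamma=\frac{(\tau+\lambda C)^2}{2\Lambda}-\frac{\tau^2}{2N},\qquad \phi(\delta)=\lambda C\delta+\frac a2\delta^2-\frac{(N\delta-\tau)^2}{4a}.$$

If $\Lambda\le a$, set $\Gamma=\bar\Gamma$. If $\Lambda>a$, set

$$\Gamma=\phi(\Delta),\qquad \Delta=\min\Big\{\frac{\tau}{\Lambda-a},\ \frac{N\tau+2a\lambda C}{N^2-2a^2}\Big\}.$$

**Theorem 4.3.** *For all values of the parameters,*

$$\Gamma\le\mathsf{Gap}\le\min\{2\Gamma,\bar\Gamma\}.$$

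*If $\lambda\ge(1-\theta)a+\theta b$ or $\lambda\le(1-\theta)a-\theta b$, then*

$$\mathsf{Gap}=\Gamma .$$

*One-dimensional losses attain $\Gamma$. Quadratic losses attain at least $\mathsf{Gap}/4$.*

*Proof Sketch:* In the extremal example, $K$ is quadratic and the curvature of $A$ switches sign at most once between $w_0$ and $w_\theta$. Comparing $w_\theta$ with one explicit point gives the bound $\bar\Gamma$. For $\lambda\ge P$, we bound the change in loss by a quadratic Lagrangian. Nonnegativity of $K$ confines $\nabla K(w_\theta)$ to an off-center ball, and this is enough to show that a nonconvex $K$ cannot beat the quadratic one in any dimension. The full proof is in Appx. A.2.

**Discussion:** Bound (1) requires $\lambda>P$, where our formula is exact. With $R=C$ we have

$$\Delta\le\frac{\theta C(\lambda+2b)}{\lambda-P+2\theta b}<\Delta_0,$$

so $\Gamma$ is strictly smaller than (1). The ratio of (1) to $\Gamma$ is unbounded as $F\to0$ and $\lambda\downarrow P$. For example, take $a=b=C=R=1$, $\theta=0.75$ and $\lambda=1.1$. Then (1) exceeds $295$ whenever it applies, while $\mathsf{Gap}\approx1.90$. Quadratics have constant Hessians, so assuming Lipschitz Hessians can gain at most a factor of four in any regime.

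Ashiq et al. allow local minimizers. These are global when $\lambda\ge\max\{a,P\}$. When $P\le\lambda<a$, our proof of $\alpha(\theta)-\alpha^*\le\Gamma$ still uses only stationarity. Remark A.4 improves (1) in the other direction for arbitrary stationary points.

The theorem also decides when the earlier rate is valid.

**Corollary 4.4.** *Fix $a,b,C,R$ and $\lambda$.*

1. *If $\lambda>a$, then for all small $\theta$,*
$$\mathsf{Gap}=\lambda C\Delta-\tfrac a2\Delta^2,\qquad \Delta=\frac{\theta(\lambda C+b(C+R))}{\lambda-P+2\theta b}.$$
2. *If $0<\lambda\le a$, then $\mathsf{Gap}\to\lambda C^2/2$ as $\theta\to0$.*
3. *If $\lambda=0$ and $\theta\le a/(a+b)$, then $\mathsf{Gap}=\theta ab(C+R)^2/(2P)$.*

*Hence $\mathsf{Gap}=\mathcal O(\lambda C^2\theta+C^2\theta^2)$ as $\theta\to0$ if and only if $\lambda>a$.*

*Proof:* See Appx. A.3.

**Discussion:** Ashiq et al. suggest that their condition on $\lambda$ can be dropped when $\lambda\approx0$. For a bound that is uniform over the losses, it cannot. At $\lambda=0$ the worst-case cost is linear in $\theta$, and for small positive $\lambda$ it does not vanish with $\theta$.

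### 4.2 Homogeneous Networks

Strong regularization is uninformative for deep homogeneous models. If the logits have degree greater than one in $w$, the origin is stationary, so a strictly convex $J_\theta$ forces $w_\theta=0$. We therefore study small $\lambda$ directly.

Let $S$ be the set of weights for which, on every retain instance, the correct logit exceeds all others by at least $1$.

**Assumption 4.5.** We have $|\mathcal Y|\ge2$ and $f_w=\operatorname{softmax}(z_w)$. The logits are continuous in $w$, and for some $L>0$ they satisfy $z_{rw}=r^Lz_w$ for all $r>0$. The loss $A$ is the summed cross-entropy, and $K(w)=\sum_{\mathbf x\in\mathcal D_f}\mathrm{KL}(f_w(\mathbf x)\|U)$. Some $w\in S$ has $K(w)=0$.

**Discussion:** ReLU networks of depth $L$ with biases only in the first layer are homogeneous of degree $L$. On distinct inputs, a two-layer network with $|\mathcal D|$ hidden units can realize arbitrary logits (Zhang et al., 2017), so it also meets the last condition.

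In this subsection $\lambda>0$, and $w_\theta$ is any global minimizer of $J_\theta$ on $\mathcal W$. Let $M_v(\mathbf x)\subseteq\mathcal Y$ be the set of classes with the largest logit in $z_v(\mathbf x)$, and put

$$K_\infty(v)=\sum_{\mathbf x\in\mathcal D_f}\ln\frac{|\mathcal Y|}{|M_v(\mathbf x)|}.$$

**Theorem 4.6.** *Suppose Asm. 4.5 holds. Let $(\lambda,\theta)$ run through a sequence with*

$$\lambda':=\frac{\lambda}{1-\theta}\to0,\qquad \frac{\theta}{\lambda\,\ell^{2/L}}\to c\in[0,\infty],\qquad\text{where }\ell=\ln\frac1{\lambda'}.$$

*Then $\ell^{-1/L}w_\theta$ is bounded. Along any subsequence on which it converges to a point $\bar v$:*

1. *$\bar v$ minimizes $\frac12\|v\|^2+cK_\infty(v)$ over $S$, with the convention $\infty\cdot0=0$.*
2. *For each $\mathbf x\in\mathcal D_f$, the mass of $f_{w_\theta}(\mathbf x)$ outside $M_{\bar v}(\mathbf x)$ tends to zero. If $c>0$, then $f_{w_\theta}(\mathbf x)$ tends to the uniform distribution on $M_{\bar v}(\mathbf x)$.*
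3. *The retain loss satisfies*
$$\alpha(\theta)=(1+o(1))\,\frac{\|\bar v\|^2}{L}\,\lambda'\,\ell^{2/L-1}.$$

*Proof Sketch:* After rescaling, the retain loss becomes the constraint $v\in S$ and the KL loss becomes $K_\infty$. The retain loss contributes nothing to the limiting objective value, so we recover it from stationarity along the ray through $w_\theta$. See Appx. A.4.

To read off the tradeoff, define

$$B_0=\min_{v\in S}\|v\|,\qquad B=\min_{v\in S,\ K_\infty(v)=0}\|v\|,\qquad c^*=\max\Big\{0,\sup_{v\in S,\ K_\infty(v)>0}\frac{B^2-\|v\|^2}{2K_\infty(v)}\Big\}.$$

Since $K_\infty$ takes finitely many values, $c^*$ is finite. It is positive exactly when $B>B_0$.

**Corollary 4.7.** *In the setting of Thm. 4.6, let $\theta$ stay bounded away from $1$, and put $\varepsilon=\max_{\mathbf x\in\mathcal D_f}\|f_{w_\theta}(\mathbf x)-U\|_\infty$. If $c<c^*$, then $\liminf\varepsilon\ge1/|\mathcal Y|$. If $c>c^*$, then*

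$$\varepsilon\to0\qquad\text{and}\qquad\frac{\alpha(\theta)}{\alpha^*}=\frac{1+o(1)}{1-\theta}\cdot\frac{B^2}{B_0^2}.$$

*Proof:* See Appx. A.5.

**Discussion:** The sufficient condition for $\varepsilon$-uniformity in Ashiq et al. (2025, Cor. 4.2) forces $\theta\to1$ as $\varepsilon\to0$. Under Asm. 4.5, every fixed $\theta\in(0,1)$ works as $\lambda\to0$, and the retain loss tends to zero at the same time. The transition occurs at the much smaller scale $\theta\asymp\lambda\ln^{2/L}(1/\lambda)$.

If $B>B_0$ and $c^*<c<\infty$, then $\alpha(\theta)-\alpha^*\asymp\theta/\ell$. The weights have norm $C\asymp\ell^{1/L}$, so $\lambda C^2\theta+C^2\theta^2$ is only $\mathcal O(\theta^2\ell^{2/L})$. The earlier rate therefore also fails to extend to small $\lambda$ for actual softmax classifiers.

## 5 Discussion

We determined the worst-case utility cost of the Pareto learner to within a factor of two for all parameters, and exactly outside the window $|\lambda-(1-\theta)a|<\theta b$. We did not determine the exact constant inside that window. The extremal examples are general smooth losses, so a particular model can do better. Thm. 4.6 describes particular models, but it is asymptotic in $\lambda$ with the data fixed. Our results concern minimizers of the objective. They do not cover early stopping or the noise added by certified algorithms.

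# Appendix

## A Proofs

### A.1 Helpful Lemmas

**Lemma A.1** (Taylor et al., 2017). *If $\nabla g$ is $M$-Lipschitz on $\mathcal W$, then for all $x,y$,*

$$g(y)-g(x)\le\tfrac12\langle\nabla g(x)+\nabla g(y),y-x\rangle+\tfrac M4\|y-x\|^2-\tfrac1{4M}\|\nabla g(y)-\nabla g(x)\|^2 .$$

*Proof.* For every $w$,

$$g(y)+\langle\nabla g(y),w-y\rangle-\tfrac M2\|w-y\|^2\le g(w)\le g(x)+\langle\nabla g(x),w-x\rangle+\tfrac M2\|w-x\|^2 .$$

Take $w=\frac{x+y}2+\frac{\nabla g(y)-\nabla g(x)}{2M}$. ∎

**Lemma A.2.** *Under Asm. 4.1, let $h=\nabla K(y)/b$ and $e=y-u$. Then*

$$K(y)\ge\tfrac b2\|h\|^2,\qquad 2\|h\|\le\|e+h\|,\qquad \|3h-e\|\le2\|e\| .$$

*In particular, $\|h\|\le\|e\|$.*

*Proof.* The descent lemma gives $0\le K(y-h)\le K(y)-\frac b2\|h\|^2$. Since $u$ minimizes $K$, we have $\nabla K(u)=0$. Lemma A.1 then gives

$$K(y)\le\tfrac b2\langle h,e\rangle+\tfrac b4\|e\|^2-\tfrac b4\|h\|^2 .$$

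Together these yield $3\|h\|^2\le2\langle h,e\rangle+\|e\|^2$. This is equivalent to each of the two displayed norm inequalities. ∎

**Lemma A.3.** *In Lemma A.2, suppose $\|y\|\le C$. Let $n$ be a unit vector and let $\epsilon\ge0$. If $\langle y,n\rangle\le-\epsilon$ and $\langle h,n\rangle\ge\epsilon$, then $\langle h,n\rangle+\epsilon\le C+R$.*

*Proof.* Write $e=\|e\|\hat e$ with $\|\hat e\|=1$. Put $o=n+2\hat e$, $M=\max\{\|o\|,2\}\in[2,3]$ and $\beta=M^2-3\ge1$.

We claim that $\|o-\beta n\|=M$. If $M=2$, then $\beta=1$ and this is clear. Otherwise $\|o-n\|=2$ gives $2\langle o,n\rangle=\|o\|^2-3=\beta$, so $\|o-\beta n\|=\|o\|=M$.

By Lemma A.2,

$$3\langle h,n\rangle\le\langle e,n\rangle+2\|e\|=\langle y,o-\beta n\rangle+\beta\langle y,n\rangle-\langle u,o\rangle\le M(C+R)-\beta\epsilon .$$

Since $\langle h,n\rangle\ge\epsilon$ and $2\le M\le3$, we also have

$$3\langle h,n\rangle+\beta\epsilon\ge M\langle h,n\rangle+(M^2-M)\epsilon\ge M(\langle h,n\rangle+\epsilon).$$

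Combining the two displays proves the lemma. ∎

### A.2 Proof of Theorem 4.3

**Scalar notation.** Put

$$t=\frac\theta{1-\theta},\quad \lambda'=(1+t)\lambda,\quad \gamma=tb,\quad s=t\lambda+\gamma,\quad \mu=\lambda-a,\quad T=\tau+\lambda C .$$

Then $\Lambda=\lambda'+\gamma=\lambda+s$, $\tau=sC+\gamma R$ and $T=\Lambda C+\gamma R$. Let $\delta_-=\tau/N$ and $\delta_+=\tau/(\Lambda-a)$, with $\delta_+=\infty$ if $\Lambda\le a$. Since $\gamma\le s\le\Lambda$,

$$\max\{C,\delta_-\}\le T/\Lambda\le\tau/s\le2C.\tag{2}$$

Define $\psi(\delta)=\frac\delta2(\lambda C+T-\Lambda\delta)$. Expanding gives

$$\phi(\delta)=\psi(\delta)+\frac{a^2\delta^2-(\Lambda\delta-\tau)^2}{4a},\qquad \bar\Gamma=\lambda C\delta_-+\frac a2\delta_-^2+\frac{(T-\Lambda\delta_-)^2}{2\Lambda}.\tag{3}$$

In particular, $\psi\le\phi$ on $[\delta_-,\delta_+]$.

Suppose $\Lambda>a$. Then $N>2a$, and $\phi$ is strictly concave with maximizer $\delta^*=(N\tau+2a\lambda C)/(N^2-2a^2)$. We have $\delta^*>\delta_-$, because $\phi'(\delta_-)=\lambda C+a\delta_->0$. We have $\delta^*\le T/\Lambda$, because its numerator is at most $NT$ and its denominator is at least $N\Lambda$. Hence

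$$\delta_-\le\Delta\le T/\Lambda,\qquad \Gamma=\max_{[\delta_-,\delta_+]}\phi\qquad\text{when }\Lambda>a.\tag{4}$$

For $\epsilon\ge0$, let $\chi(\epsilon)=\frac12\big(C^2-\max\{C-\epsilon,0\}^2\big)$. This function is concave and nondecreasing, with $\chi(0)=0$. Since $\Lambda-a=\mu+s$ and $\tau\ge sC$,

$$\delta_+<C\quad\Longrightarrow\quad\mu>0\ \text{ and }\ \psi(\delta_+)=\lambda\chi(\delta_+)+\tfrac\mu2\delta_+^2 .\tag{5}$$

**Vector notation.** For an instance satisfying the assumptions, write

$$x=w_0,\quad y=w_\theta,\quad d=x-y,\quad G=A(y)-A(x),\quad h=\nabla K(y)/b,\quad p=-\nabla A(y).$$

Stationarity and smoothness give

$$\nabla A(x)=-\lambda x,\qquad p=\lambda'y+\gamma h,\qquad\|\lambda x-p\|\le a\|d\|.\tag{6}$$

Let $E=J_0(y)-J_0(x)\ge0$. Both points lie in the ball of radius $C$, so

$$G=E+\tfrac\lambda2(\|x\|^2-\|y\|^2),\qquad\tfrac12\big|\|x\|^2-\|y\|^2\big|\le\chi\big(\big|\|x\|-\|y\|\big|\big).\tag{7}$$

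In particular, $-G\le\lambda C^2/2$.

**Step 1: $\mathsf{Gap}\ge\Gamma$.** Take $\mathcal W=\mathbb R$ and $K(w)=\frac b2(w+R)^2$. For an $a$-Lipschitz function $\pi$, define $A$ up to a constant by $A(C-\sigma)-A(C)=\int_0^\sigma\pi$. Then

$$\frac{d}{d\sigma}J_0(C-\sigma)=\pi(\sigma)-\lambda(C-\sigma),\qquad\frac{d}{d\sigma}\frac{J_\theta(C-\sigma)}{1-\theta}=\pi(\sigma)-T+\Lambda\sigma.\tag{8}$$

Let $\delta=\Delta$ if $\Lambda>a$, and $\delta=T/\Lambda$ otherwise. With $\nu=\min\{a,\Lambda\}$, choose

$$\pi(\sigma)=\min\{\lambda C+a\sigma,\ T-\Lambda\delta+\nu|\sigma-\delta|\}.$$

Since $(\Lambda-\nu)\delta\le\tau$, we have $\pi(0)=\lambda C$. Since $\delta\ge\delta_-$, we have $\pi(\delta)=T-\Lambda\delta$.

The first derivative in (8) is nonpositive for $\sigma\le0$. On $[0,\delta]$ it is concave, with endpoint values $0$ and $\tau-s\delta$, and the latter is nonnegative by (2) and (4). Beyond $\delta$ it increases. So $w_0=C$ minimizes $J_0$.

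The second derivative listed in (8) is nondecreasing, because all slopes of $\pi$ are at least $-\Lambda$. It vanishes at $\delta$. So $w_\theta=C-\delta\in[-R,C]$ minimizes $J_\theta$.

Finally, $G=\int_0^\delta\pi$. If $\Lambda\le a$, the two pieces of $\pi$ meet at $\delta_-$, and the integral is $\bar\Gamma$ by (3). If $\Lambda>a$, it is $\lambda C\delta+\frac a2\delta^2$ minus the area of a triangle with height $N\delta-\tau$ and base $(N\delta-\tau)/(2a)$. This equals $\phi(\Delta)$.

**Step 2: $|G|\le\bar\Gamma$ for all parameters.** Put $\bar u=y-h$ and $\kappa=K(y)-\frac b2\|h\|^2\ge0$. Let $o$ be whichever of $u$ and $\bar u$ has the smaller norm. The descent lemma, applied at $u$ or at $y$ respectively, gives

$$K(w)\le\kappa+\tfrac b2\|w-o\|^2\quad\text{for all }w.$$

Also $K(y)=\kappa+\frac b2\|y-\bar u\|^2$. Substitute both into $J_\theta(y)\le J_\theta(w)$, and use the identity

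$$\tfrac{\lambda'}2\|w\|^2+\tfrac\gamma2\|w-o\|^2=\tfrac\Lambda2\big\|w-\tfrac\gamma\Lambda o\big\|^2+\tfrac{\lambda'\gamma}{2\Lambda}\|o\|^2$$

together with its analogue for $(y,\bar u)$. Since $\|o\|\le\|\bar u\|$, we obtain

$$A(y)\le A(w)+\tfrac\Lambda2\big\|w-\tfrac\gamma\Lambda o\big\|^2\qquad\text{whenever }\|w\|\le C.$$

The segment from $x$ to $\frac\gamma\Lambda o$ lies in the ball and has length at most $T/\Lambda$. Take $w$ at the fraction $\Lambda\delta_-/T\le1$ of the way along it. The descent lemma for $A$ at $x$ and (3) give $G\le\bar\Gamma$. In the other direction,

$$\bar\Gamma\ge\frac{T^2-\tau^2}{2\Lambda}\ge\frac{\lambda CT}{2\Lambda}\ge\frac{\lambda C^2}2\ge-G .$$

With Step 1, this proves $\mathsf{Gap}=\Gamma$ when $\Lambda\le a$, that is, when $\lambda\le(1-\theta)a-\theta b$.

**Step 3: $G\le\Gamma$ when $\lambda\ge P$.** The hypothesis says that $\Lambda_-:=\lambda'-\gamma\ge a$. In particular $\Lambda>a$. By Lemma A.1 and (6), every $\omega\ge1$ satisfies

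$$G\le\Psi(y,p):=\tfrac12\langle\lambda x+p,x-y\rangle+\frac\omega{4a}\big(a^2\|x-y\|^2-\|\lambda x-p\|^2\big).$$

We keep $x$ fixed and regard $\Psi$ as a function of two arbitrary vectors.

*Choice of the multiplier.* Consider the concave quadratic

$$\begin{aligned}\phi_\omega(\delta)&=\phi(\delta)+\frac{\omega-1}{4a}\big(a^2\delta^2-(\Lambda\delta-\tau)^2\big)\\&=\lambda C\delta+\frac a4\Big(\omega+\frac1\omega\Big)\delta^2-\frac\omega{4a}\Big(\Big(\Lambda+\frac a\omega\Big)\delta-\tau\Big)^2 .\end{aligned}$$

If $\Delta=\delta^*$, take $\omega=1$. Otherwise $\Delta=\delta_+$ and $\phi'(\delta_+)=\lambda C-\Lambda\delta_+>0$. This forces $\delta_+<C$, so $\lambda>a$ by (5). In that case take $\omega=1+2\phi'(\delta_+)/\tau$. The added term vanishes at $\delta_+$ and has derivative $-(\omega-1)\tau/2$ there, so $\phi_\omega'(\delta_+)=0$. In both cases

$$\max_{\mathbb R}\phi_\omega=\Gamma,\qquad\text{and either }\omega=1\text{ or }\lambda>a.\tag{9}$$

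*A sufficient condition.* We claim that, for any vectors $y',p'$,

$$\|\Lambda y'-p'\|\le\gamma R\quad\Longrightarrow\quad\Psi(y',p')\le\Gamma.\tag{10}$$

Put $d'=x-y'$ and $\xi=sx-(\Lambda y'-p')$. Then $\|\xi\|\le\tau$ and $\lambda x-p'=\Lambda d'-\xi$. Completing the square,

$$\Psi(y',p')=\lambda\langle x,d'\rangle+\frac a4\Big(\omega+\frac1\omega\Big)\|d'\|^2-\frac\omega{4a}\Big\|\Big(\Lambda+\frac a\omega\Big)d'-\xi\Big\|^2 .$$

This is at most $\phi_\omega\big(\max\{\|d'\|,\ \tau/(\Lambda+a/\omega)\}\big)$, which proves (10).

*Reduction to this condition.* Put $k=(y+h)/2$, $v=(y-h)/2$ and $r=R/2$. Then

$$y=k+v,\qquad p=\Lambda k+\Lambda_-v,\qquad\Lambda y-p=2\gamma v.\tag{11}$$

If $\|v\|\le r$, then (10) applies. So assume $\|v\|>r$. We will find $(k',v')$ with $\|v'\|=r$ whose associated pair under (11) has a value of $\Psi$ that is at least as large.

Up to a term that depends only on $x$, the function $\Psi$ equals

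$$\frac{a+\omega\lambda}{2a}\langle x,p-\zeta y\rangle-Q,\qquad\text{where}\quad\zeta=a\,\frac{\lambda+\omega a}{a+\omega\lambda},\quad Q=\tfrac12\langle p,y\rangle+\frac\omega{4a}\big(\|p\|^2-a^2\|y\|^2\big).$$

By (9), either $\zeta=a$, or $\lambda>a$ and $a^2/\lambda\le\zeta\le a$. In both cases $0<\zeta\le a$ and $\lambda'\zeta\ge a^2$. Set

$$\rho=\frac{\Lambda_--\zeta}{\Lambda-\zeta}\in[0,1),\qquad j=k+\rho v .$$

Then $p-\zeta y=(\Lambda-\zeta)j$.

Let $\mathcal B(\sigma,\sigma')=\frac{\sigma+\sigma'}4+\frac\omega{4a}(\sigma\sigma'-a^2)$, and define

$$\beta_+=(1-\rho)\mathcal B(\Lambda,\zeta),\qquad\beta_-=(1-\rho)\mathcal B(\Lambda_-,\zeta).$$

The inequality $\lambda'\zeta\ge a^2$ gives

$$\beta_+\ge0,\qquad\beta_++\beta_-=2(1-\rho)\mathcal B(\lambda',\zeta)\ge0 .$$

The function $\mathcal B$ is symmetric and affine in each argument, and $\Lambda_-=\rho\Lambda+(1-\rho)\zeta$. Therefore

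$$\begin{aligned}Q&=\mathcal B(\Lambda,\Lambda)\|k\|^2+2\mathcal B(\Lambda,\Lambda_-)\langle k,v\rangle+\mathcal B(\Lambda_-,\Lambda_-)\|v\|^2\\&=\mathcal B(\Lambda,\Lambda)\|j\|^2+Z(k,v),\end{aligned}$$

where $Z(k,v)=2\beta_+\langle k,v\rangle+(\beta_-+\rho\beta_+)\|v\|^2$. Thus $\Psi$ is a function of $j$ minus $Z(k,v)$.

Lemma A.2 gives $\|k-v\|\le\|k\|+r$. Squaring and using $\|k\|\le\|j\|+\rho\|v\|$ yields

$$2\langle k,v\rangle\ge\|v\|^2-2r\|j\|-2r\rho\|v\|-r^2 .$$

With $Z'=-2\beta_+r\|j\|+(\beta_--\rho\beta_+)r^2$, it follows that

$$Z(k,v)\ge Z'+(\beta_++\beta_-)(\|v\|^2-r^2)+\rho\beta_+(\|v\|-r)^2\ge Z' .$$

Write $j=\|j\|n$ with $\|n\|=1$, and take $v'=-rn$ and $k'=j+\rho rn$. This pair has the same $j$, and $Z(k',v')=Z'$. Its associated pair $(y',p')$ satisfies the hypothesis of (10). Hence $G\le\Psi(y,p)\le\Psi(y',p')\le\Gamma$.

**Step 4: $-G\le\Gamma$ when $\lambda\ge P$.** First suppose $\delta_+\ge C$. The point $\delta=\max\{C,\delta_-\}$ lies in $[\delta_-,\delta_+]$ and is at most $T/\Lambda$. So $\Gamma\ge\psi(\delta)\ge\lambda C^2/2\ge-G$.

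Now suppose $\delta_+<C$. By (4) and (5), $\mu>0$ and $\Gamma\ge\lambda\chi(\delta_+)$. By (7), it suffices to show that $\epsilon:=\|y\|-\|x\|\le\delta_+$. We may assume $\epsilon>0$.

Let $n=d/\|d\|$ and $m=-\langle y,n\rangle$. From $\|x\|^2=\|y\|^2-2m\|d\|+\|d\|^2$ we get $m>0$ and $m^2\ge\|y\|^2-\|x\|^2\ge\epsilon^2$. Also $\|d\|\ge\epsilon$. By (6),

$$t\lambda y+\gamma h=\lambda d-(\lambda x-p).$$

Taking the inner product with $n$ gives

$$\gamma\langle h,n\rangle\ge\mu\|d\|+t\lambda m\ge(\lambda'-a)\epsilon\ge\gamma\epsilon .$$

Lemma A.3 therefore applies, and

$$(\Lambda-a)\epsilon\le\gamma(\langle h,n\rangle+\epsilon)\le\gamma(C+R)\le\tau .$$

So $\epsilon\le\delta_+$. Steps 1, 3 and 4 prove $\mathsf{Gap}=\Gamma$ for $\lambda\ge P$.

**Step 5: quadratic losses and the factor two.** Let $I=[\delta_-,\min\{\delta_+,T/\Lambda\}]$. For $\delta\in I$, repeat Step 1 with the affine function $\pi$ through $(0,\lambda C)$ and $(\delta,T-\Lambda\delta)$. Its slope $\tau/\delta-\Lambda$ lies in $[-a,a]$, and is at least $-\lambda$ by (2). Both objectives are then convex. So (8) gives a valid quadratic instance with $G=\psi(\delta)$.

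Put $\Gamma_q=\max_I\psi$. The unconstrained maximizer of $\psi$ is $\hat\delta=(2T-\tau)/(2\Lambda)\le T/\Lambda$.

If $\Lambda\le a$, then $\hat\delta\ge\tau/(2\Lambda)\ge\delta_-$. Hence $\Gamma_q=\psi(\hat\delta)\ge T^2/(8\Lambda)\ge\mathsf{Gap}/4$.

If $\Lambda>a$, then $\Gamma_q\le\Gamma$ by (3) and (4). It remains to prove $|G|\le2\Gamma_q$.

*Case $5s\le3\mu$.* By (2), $\delta_+=\tau/(\mu+s)\le\frac34C$. Also $\tau/\mu\le\frac85\delta_+$. The function $J_0$ is $\mu$-strongly convex, and Lemma A.2 gives $\|\nabla J_0(y)\|=\|t\lambda y+\gamma h\|\le\tau$. So $\|d\|\le\tau/\mu$ and $E\le\tau^2/(2\mu)$.

Put $X=\frac\mu2\delta_+^2$ and $Y=\lambda\chi(\delta_+)$. Then $Y\ge\frac56\lambda\delta_+^2\ge\frac53X$. By (7), concavity of $\chi$, and (5),

$$|G|\le\tfrac{64}{25}X+\tfrac85Y\le2(X+Y)=2\psi(\delta_+)\le2\Gamma_q .$$

*Case $5s>3\mu$.* By Step 2, it suffices to show $\bar\Gamma\le2\Gamma_q$. Here $\delta_+\ge\frac38\tau/s\ge\frac38T/\Lambda$. Since $N<2\Lambda$, we also have $\bar\Gamma\le(2T^2-\tau^2)/(4\Lambda)$. There are three possibilities.

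- Suppose $\hat\delta<\delta_-$. Then $p_-:=T-\Lambda\delta_-$ satisfies $0\le p_-<\Lambda\delta_-$. By (3),
$$\bar\Gamma=\psi(\delta_-)+\frac{p_-^2}{2\Lambda}\le\psi(\delta_-)+\frac{p_-\delta_-}2\le2\psi(\delta_-).$$

- Suppose $\delta_-\le\hat\delta\le\delta_+$. Then $2\psi(\hat\delta)=(2T-\tau)^2/(4\Lambda)\ge\bar\Gamma$, because $(2T-\tau)^2-(2T^2-\tau^2)=2(T-\tau)^2$.

- Suppose $\hat\delta>\delta_+$. Put $\sigma=\tau/T$ and $\eta=\Lambda\delta_+/T$. Then $\max\{\sigma,\frac38\}\le\eta\le1-\frac\sigma2$, so $\sigma\le\frac23$, and
$$\frac\Lambda{T^2}\big(2\psi(\delta_+)-\bar\Gamma\big)\ge g(\sigma,\eta):=\eta(2-\sigma-\eta)+\frac{\sigma^2}4-\frac12 .$$
The function $g$ increases in $\eta$ on this range, and $g(\sigma,\frac38)$ decreases for $\sigma\le\frac38$. It is therefore enough to check $g(\sigma,\sigma)=2\sigma-\frac74\sigma^2-\frac12$ on $[\frac38,\frac23]$. This function is concave, with endpoint values $\frac1{256}$ and $\frac1{18}$, so it is positive.

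This completes the proof. ∎

**Remark A.4.** Suppose $x$ and $y$ are only stationary points in the ball, and $\lambda>(1-\theta)a$. By (6), $\lambda'd=t\lambda x+(\lambda x-p)+\gamma h$. Hence

$$\|d\|\le\frac{\tau}{\lambda'-a}\le\frac{\theta C(\lambda+2b)}{\lambda-(1-\theta)a},\qquad|G|\le\lambda C\|d\|+\tfrac a2\|d\|^2 .$$

This radius is strictly below $\Delta_0$ whenever (1) applies.

### A.3 Proof of Corollary 4.4

As $\theta\to0$, we have $\Lambda\to\lambda$, $P\to a$ and $\tau\to0$.

1. If $\lambda>a$, then eventually $\lambda\ge P$ and $\phi'(\delta_+)=\lambda C-\Lambda\delta_+>0$. So $\Delta=\delta_+$ and $\mathsf{Gap}=\phi(\delta_+)=\lambda C\delta_+-\frac a2\delta_+^2$.
2. If $0<\lambda\le a$, then $\mathsf{Gap}\le\bar\Gamma\to\lambda C^2/2$. By (5), $\delta_+\ge C$. The quadratic instance with $\delta=\max\{C,\delta_-\}$ then gives $\mathsf{Gap}\ge\psi(\delta)\ge\lambda C^2/2$.
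3. If $\lambda=0$ and $\theta\le a/(a+b)$, then $\Lambda=\gamma\le a$ and $\tau=\gamma(C+R)$. So $\mathsf{Gap}=\bar\Gamma=a\gamma(C+R)^2/(2(a+\gamma))$, which is the stated value. ∎

### A.4 Proof of Theorem 4.6

Put $t=\theta/(1-\theta)$, $\eta=\lambda'\ell^{2/L}$ and $c'=t/\eta$. Then $\eta\to0$, $\ln(1/\eta)\sim\ell$ and $c'\to c$. The point $v_\theta=\ell^{-1/L}w_\theta$ minimizes

$$\mathcal J(v)=\frac{A(\ell^{1/L}v)}\eta+c'K(\ell^{1/L}v)+\tfrac12\|v\|^2 ,$$

and the logits at $\ell^{1/L}v$ are $\ell z_v$. Let $V$ be the infimum of $\frac12\|v\|^2+cK_\infty(v)$ over $S$. By Asm. 4.5, $V\le B^2/2$.

**Upper bound.** Fix $v\in S$ with $cK_\infty(v)<\infty$. The margin condition gives

$$A(\ell^{1/L}v)\le|\mathcal D_r||\mathcal Y|e^{-\ell}=o(\eta).$$

Also $K(\ell^{1/L}v)\to K_\infty(v)$. If $K_\infty(v)=0$, then $K$ vanishes on the whole ray through $v$. So $c'K(\ell^{1/L}v)\to cK_\infty(v)$ in every case. It follows that $\limsup\mathcal J(v_\theta)\le V$. In particular, $v_\theta$ is bounded and $\alpha(\theta)=\mathcal O(\eta)$.

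**Lower bound.** Pass to a subsequence with $v_\theta\to\bar v$. Let $m$ be the smallest retain margin of $v_\theta$. Then $\ln(1+e^{-\ell m})\le\alpha(\theta)=\mathcal O(\eta)$, so $m\ge1-o(1)$. By continuity, $\bar v\in S$.

Fix $\mathbf x\in\mathcal D_f$. Each class outside $M_{\bar v}(\mathbf x)$ eventually trails the largest logit of $w_\theta$ by at least a fixed positive multiple of $\ell$. Thus every limit point of $f_{w_\theta}(\mathbf x)$ is supported on $M_{\bar v}(\mathbf x)$. Such a distribution has KL divergence from $U$ at least $\ln(|\mathcal Y|/|M_{\bar v}(\mathbf x)|)$, with equality only if it is uniform on that set. Hence

$$\liminf c'K(w_\theta)\ge cK_\infty(\bar v).$$

Comparing with the upper bound shows that $\bar v$ attains $V$, and that

$$\alpha(\theta)=o(\eta),\qquad c'K(w_\theta)\to cK_\infty(\bar v).\tag{12}$$

If $c>0$, then (12) gives $K(w_\theta)\to K_\infty(\bar v)$. Each KL term must then converge to its lower bound. This proves parts 1 and 2.

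**The retain loss.** By homogeneity, $r\mapsto J_\theta(rw_\theta)$ is smooth on $(0,\infty)$, even if the network is not differentiable. Its derivative vanishes at $r=1$.

Let $f=\operatorname{softmax}(z)$ have entropy $H(f)$. Scale $z$ by $\beta$ and differentiate at $\beta=1$. The cross-entropy for label $y$ has derivative $-\ln f_y-H(f)$. The divergence $\mathrm{KL}(f\|U)$ has derivative

$$W(f):=\sum_{y'}f_{y'}\ln^2f_{y'}-H(f)^2 ,$$

the variance of $\ln f$ under $f$. Stationarity in $r$ therefore reads

$$\sum_{\mathbf x\in\mathcal D_r}H(f_{w_\theta}(\mathbf x))=\frac\eta L\|v_\theta\|^2+\alpha(\theta)+\eta\,c'\sum_{\mathbf x\in\mathcal D_f}W(f_{w_\theta}(\mathbf x)).\tag{13}$$

The last term is $o(\eta)$ in each of three cases.

- If $c=0$, this holds because $W$ is continuous on the simplex, hence bounded.
- If $0<c<\infty$, it follows from part 2, because $W$ vanishes at every distribution that is uniform on a subset.
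- If $c=\infty$, then $K_\infty(\bar v)=0$, so $f_{w_\theta}(\mathbf x)\to U$ on $\mathcal D_f$. Near $U$, Pinsker's inequality gives $W(f)=\mathcal O(\|f-U\|^2)=\mathcal O(\mathrm{KL}(f\|U))$. By (12), $c'K(w_\theta)\to0$.

Homogeneity gives $z_0=0$, so $0\notin S$ and $\bar v\ne0$. By (12), the left side of (13) is thus asymptotic to $\eta\|\bar v\|^2/L$.

Let $e_i$ be the probability of an incorrect label on the $i$th retain instance, and put $e=\sum_ie_i$. Since $\alpha(\theta)=-\sum_i\ln(1-e_i)\to0$, we have $e\sim\alpha(\theta)$. The $i$th entropy is $e_i\ln(1/e_i)+\mathcal O(e_i)$, and

$$0\le\sum_ie_i\ln\frac1{e_i}-e\ln\frac1e\le e\ln|\mathcal D_r| .$$

Therefore $e\ln(1/e)\sim\eta\|\bar v\|^2/L$. Taking logarithms gives $\ln(1/e)\sim\ln(1/\eta)\sim\ell$. Hence $\alpha(\theta)\sim\eta\|\bar v\|^2/(L\ell)$, which is part 3. ∎

### A.5 Proof of Corollary 4.7

Every subsequence has a further subsequence on which $\ell^{-1/L}w_\theta$ converges. It is enough to argue along these.

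If $c<c^*$, some $v\in S$ has $\frac12\|v\|^2+cK_\infty(v)<B^2/2$. Every minimizer $\bar v$ then has $K_\infty(\bar v)>0$. By part 2 of Thm. 4.6, some class has vanishing probability on some forget instance. So $\liminf\varepsilon\ge1/|\mathcal Y|$.

If $c>c^*$, every $v\in S$ with $K_\infty(v)>0$ has objective value above $B^2/2$. So $K_\infty(\bar v)=0$ and $\|\bar v\|=B$. Parts 2 and 3 give $\varepsilon\to0$ and

$$\alpha(\theta)\sim\frac{B^2}L\,\lambda'\,\ell^{2/L-1}.$$

Applying the theorem with $\theta=0$ gives

$$\alpha^*\sim\frac{B_0^2}L\,\lambda\,\ln^{2/L-1}(1/\lambda).$$

Since $\theta$ stays bounded away from $1$, we have $\ell\sim\ln(1/\lambda)$. Dividing the two expressions finishes the proof. ∎
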